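\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Rm}{R_{\text{matrix}}}

\title{The limits of columnwise shrinkage\\ with a matrix loss function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each column of an $n\times p$ matrix of normal means is
estimated from its own column of data, and that the result must dominate
the maximum likelihood estimator under a $p\times p$ matrix quadratic loss.
The known estimators of this kind remove at most a fraction $4/p$ of the
risk at the origin. We determine the largest fraction that can be removed,
up to absolute constants, for every $n\ge3$ and $p\ge1$. It tends to one
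if and only if $p/\sqrt n\to0$, and an explicit estimator then attains the
optimal exponential rate. It tends to zero if and only if
$p/\sqrt n\to\infty$. For fixed $n$ it is asymptotic to
$\kappa_n(n-2)(\log p)/p$, where $1/4\le\kappa_n\le1$ and $\kappa_n\to1$.
\end{abstract}

\section{Introduction}

A shrinkage estimator accepts some bias in return for a smaller variance.
To describe the exchange for \emph{vector} data, let
$x\sim N_n(\theta,I_n)$, $n\ge3$, and write
\[
m=n-2,\qquad T=\|x\|^2,\qquad \lambda=\|\theta\|^2 .
\]
Consider an estimator $\delta(x)=x-g(x)$ whose risk
$R(\theta)=E_\theta\|\delta-\theta\|^2$ is finite for all $\theta$, and put
$b(\theta)=E_\theta(g)$, so that the bias is $-b$. Differentiating the
normal density shows that $E_\theta\{(x-\theta)^Tg\}=\dv b$, whether or not
$g$ is smooth. Hence
\begin{equation}\label{eq:risk}
R(\theta)=n-2\dv b+E_\theta\|g\|^2 .
\end{equation}
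The estimator of \citet{JS} uses $g_0(x)=mx/T$. By the identity of
\citet{Stein81}, its mean $b_0$ satisfies $\dv b_0=E_\theta\|g_0\|^2$.

We shall need a strengthened form of minimaxity, in which the squared bias
is counted $p$ times:
\begin{equation}\label{eq:C}
R(\theta)+(p-1)\|b(\theta)\|^2\le n\quad\text{for all }\theta .
\end{equation}
By (\ref{eq:risk}), this ``bias inequality'' is the same as
\begin{equation}\label{eq:C2}
2\dv b\ \ge\ E_\theta\|g\|^2+(p-1)\|b\|^2\quad\text{for all }\theta .
\end{equation}

Call $\delta$ \emph{spherical} if $g(x)=\phi(T)x$ for a scalar function
$\phi$. The Poisson mixture representation of the noncentral chi-squared
distribution gives the standard identities
\begin{equation}\label{eq:chi}
\begin{split}
E_\theta\{h(T)x\}&=\theta\,Eh\{\chi^2_{n+2}(\lambda)\},\\
E_\theta\{Th(T)\}&=n\,Eh\{\chi^2_{n+2}(\lambda)\}
 +\lambda\,Eh\{\chi^2_{n+4}(\lambda)\}.
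\end{split}
\end{equation}
Thus a spherical estimator has
\begin{equation}\label{eq:s}
b=s(\lambda)\theta,\qquad s(\lambda)=E\phi\{\chi^2_{n+2}(\lambda)\},\qquad
\dv b=ms+2(\lambda s)',
\end{equation}
and the same representation shows that $s$ is an entire function. The
differential inequality method of \citet{HL} and \citet{Stein56} yields the
following restriction on $s$.

\begin{Theorem}\label{th:w}
Suppose a spherical estimator satisfies (\ref{eq:C}), and set
$w(\lambda)=p\lambda s(\lambda)/(2m)$. Then for all $\lambda\ge0$,
\begin{equation}\label{eq:w}
2\lambda w'\ge-mw(1-w)\qquad\text{and}\qquad 0\le w\le1 .
\end{equation}
\end{Theorem}

\begin{proof}
Since $E_\theta\|g\|^2\ge\|b\|^2$, (\ref{eq:C2}) gives
$2\dv b\ge p\|b\|^2$. By (\ref{eq:s}) this is the first inequality. If
$w(\lambda_0)<0$, then, as $w(0)=0$, the minimum of $w$ on $[0,\lambda_0]$
occurs at a point where $w<0$ and $w'\le0$, contradicting the first
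inequality. If $w(\lambda_0)>1$, then $w$ increases on
$[\lambda_0,\infty)$, and $(1/w)'\le-c/\lambda$ there for some $c>0$. This
is impossible because $1/w$ stays positive.
\end{proof}

Now let the data be an $n\times p$ matrix $X$ with mean $\Theta$, and let
the loss be the $p\times p$ matrix
\begin{equation}\label{eq:loss}
(\hat\Theta-\Theta)^T(\hat\Theta-\Theta).
\end{equation}
\citet{AKS} showed that applying $x-ag_0(x)$ to every column dominates $X$
when $0<a<2/p$, and fails to do so when $a>2/p$. The benefit of shrinkage
therefore fades like $1/p$, however large $n$ may be. The question addressed
here is whether this is the unavoidable price of treating the columns
separately.

It is not. Let $\rho$ be the smallest risk at the origin, as a fraction of
the risk of $X$, that is available to a columnwise estimator dominating $X$.
We show that
\[
\begin{aligned}
\log(1/\rho)&\sim\frac n2\Big\{\frac1p-\log\Big(1+\frac1p\Big)\Big\}
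 &&\text{as } p/\sqrt n\to0,\\
1-\rho&\asymp\frac{nL^{3/2}}{p\sqrt{n+L}},\quad L=1+\log\frac p{\sqrt n},
 &&\text{for all } p\ge\sqrt n ,
\end{aligned}
\]
where $\asymp$ means that the ratio lies between two positive absolute
constants. So the Stein effect at the origin survives almost intact until
there are about $\sqrt n$ columns. For fixed $n$ and $p\to\infty$ we also
characterize the exact constant.

Later work on the loss (\ref{eq:loss}) has concentrated on estimators that
mix the columns. \citet{MS} derived an unbiased estimate of the matrix risk
and used it to prove minimaxity for the estimator of \citet{EM} and for
Bayes estimators under matrix superharmonic priors; see also
\citet{Matsuda}. Their columnwise priors again carry a factor $1/p$, for a
reason given in Comment (b) below. For scalar losses, the cost of doing well
at one point was studied by \citet{Bickel} and \citet{BL}, and the trade-off
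between bias and variance by \citet{Low} and \citet{DS}. The change of
measure in Section 3 is in the spirit of those papers. Section 4 combines
polynomial approximation with unbiased estimation, an idea familiar from the
estimation of nonsmooth functionals \citep{LNS,CL}. The quantity $\rho$ does
not seem to have been investigated.

Section 2 reduces the matrix problem to the bias inequality. Sections 3 and
4 treat $p\le\sqrt n$ and $p\ge\sqrt n$, and Section 5 contains some
discussion.

\section{Matrix data}

Let $X$ have independent entries $x_{ij}\sim N(\theta_{ij},1)$, and denote
the columns of $X$ and $\Theta$ by $x_{(j)}$ and $\theta_{(j)}$. An
estimator $\hat\Theta$ is \emph{columnwise} if its $j$th column is
$\delta_j(x_{(j)})$. The functions $\delta_1,\dots,\delta_p$ may differ, and
need only be measurable. Write $\Rm(\hat\Theta,\Theta)$ for the expectation
of (\ref{eq:loss}); for $\hat\Theta=X$ it equals $nI_p$. Say that
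$\hat\Theta$ \emph{dominates} $X$ if $nI_p-\Rm(\hat\Theta,\Theta)$ is
positive semi-definite for all $\Theta$, and \emph{strictly dominates} $X$
if it is always positive definite. Define
\begin{equation}\label{eq:rho}
\rho=\rho(n,p)=\inf\Big\{\frac{\tr\Rm(\hat\Theta,0)}{np}:\
\hat\Theta\text{ is columnwise and dominates }X\Big\}.
\end{equation}
Translating the columns shows that any other matrix could replace $0$ in
this definition. Thus $1-\rho$ is the largest proportional reduction in
total risk available at any $\Theta$.

\begin{Theorem}\label{th:red}
(i) The estimator which applies the same rule $\delta$ to all $p$ columns
dominates $X$ if and only if $\delta$ satisfies (\ref{eq:C}). It strictly
dominates $X$ if (\ref{eq:C}) is strict for all $\theta$.

(ii) $\rho(n,p)$ is the infimum of $R(0)/n$ over the spherical estimators
satisfying (\ref{eq:C}).
\end{Theorem}

\begin{proof}
(i) Let $\alpha$ be a unit $p$-vector and $b_j=b(\theta_{(j)})$.
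Independence of the columns and the Cauchy--Schwarz inequality give
\[
\begin{split}
\alpha^T\Rm\,\alpha
&=\sum_j\alpha_j^2\{R(\theta_{(j)})-\|b_j\|^2\}
 +\Big\|\sum_j\alpha_jb_j\Big\|^2\\
&\le\sum_j\alpha_j^2\{R(\theta_{(j)})+(p-1)\|b_j\|^2\}.
\end{split}
\]
Equality holds when the columns of $\Theta$ are equal and every
$\alpha_j=p^{-1/2}$.

(ii) Suppose $\delta_1,\dots,\delta_p$ define a dominating estimator. For a
permutation $\pi$ and an $n\times n$ orthogonal matrix $\Gamma$, the
estimator with columns $\Gamma^T\delta_{\pi(j)}(\Gamma x_{(j)})$ also
dominates $X$, and its risk at $0$ has the same trace. Average these
estimators over $\pi$ and over Haar measure for $\Gamma$. Since
$\|(\hat\Theta-\Theta)\alpha\|^2$ is convex in $\hat\Theta$, the average
dominates $X$ and the trace does not increase. The average applies one
orthogonally equivariant rule to every column, and such a rule is spherical.
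Now use (i).
\end{proof}

Part (i) refines the argument of \citet{AKS}. They apply the
Cauchy--Schwarz inequality to the random shrinkage functions, and here it is
applied to their means. The difference is that the variance of $g$ is
charged once rather than $p$ times. All of the improvements below come from
this difference.

\section{Few columns}

Write $H(y)=\{y-\log(1+y)\}/2$. Then $0\le H'(y)\le y/2$ for $y\ge0$, and
$y^2/8\le H(y)\le y^2/4$ for $0\le y\le1$. Until Theorem \ref{th:fixed}, the
letters $c$ and $C$ denote positive absolute constants.

\begin{Theorem}\label{th:few}
Let $N=n/p^2\ge1$. Then
\begin{equation}\label{eq:few}
nH(1/p)-7\ \le\ \log(1/\rho)\ \le\ nH(1/p)+CN^{3/4}.
\end{equation}
If $N\ge24$, the rule
\begin{equation}\label{eq:est}
\delta(x)=\Big\{1-\frac{a}{\max(a,\ \|x\|^2-n)}\Big\}x,\qquad
a=\frac np-12p,
\end{equation}
applied to each column, strictly dominates $X$ and has
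$R(0)\le n\exp\{7-nH(1/p)\}$.
\end{Theorem}

\begin{proof}
\emph{The estimator.} If $N<24$ then $nH(1/p)<6$ and the first inequality in
(\ref{eq:few}) is trivial. So let $N\ge24$, in which case $a\ge n/(2p)$. The
function $\phi(T)=a/\max(a,T-n)$ is nonincreasing, takes values in $(0,1]$,
and satisfies, almost everywhere,
\[
T\phi<n+a,\qquad (T-n)\phi\le a,\qquad
-T\phi'\le(1+n/a)\phi\le(2p+1)\phi .
\]
Put $\bar\phi=E_\theta\phi(T)$. Monotonicity gives $0<s\le\bar\phi$. Stein's
identity reads
\[
\dv b=E_\theta(T\phi)-\lambda s=E_\theta(n\phi+2T\phi').
\]
It follows that $\dv b\ge\{n-2(2p+1)\}\bar\phi$, and that
\[
\lambda s=E_\theta\{(T-n)\phi-2T\phi'\}\le a+2(2p+1).
\]
Also $E_\theta\|g\|^2<(n+a)\bar\phi$ and $\|b\|^2=\lambda s^2$. Therefore
\[
2\dv b-E_\theta\|g\|^2-(p-1)\|b\|^2
>\{n-pa-2(p+1)(2p+1)\}\bar\phi\ \ge\ 0,
\]
because $n-pa=12p^2$. Theorem \ref{th:red} gives strict domination.

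The rule vanishes for $T\le n+a$. Taking $t=a/\{2(n+a)\}$,
\[
R(0)\le E_0\{Te^{t(T-n-a)}\}=n(1+a/n)e^{-nH(a/n)} .
\]
Finally $1+a/n\le2$, and the bound on $H'$ gives $nH(a/n)\ge nH(1/p)-6$.

\emph{The converse.} Let $\delta$ satisfy (\ref{eq:C}), so that $R\le n$ and
$\|b\|^2\le n/p$. Set $\varepsilon=N^{-1/4}\le1$ and
$v=(1+\varepsilon)^2/p$. Give $\theta$ the distribution $N_n(0,vI_n)$, and
let $E$ denote expectation over $(\theta,x)$. Then
\[
E(\theta^T\delta)=E\|\theta\|^2-E(\theta^Tb)
\ge nv-(nv\cdot n/p)^{1/2}\ge nv\varepsilon/2,
\]
and $E\|\delta\|^2\le2n(1+v)$. Let $y$ and $d$ denote $x$ and $\delta(x)$
divided by $\{n(1+v)\}^{1/2}$. Since $E(\theta\mid x)=vx/(1+v)$, we have
\[
E(y^Td)\ge\varepsilon/2,\qquad E\|d\|^2\le2,\qquad
Z=\|y\|^2\sim\chi^2_n/n .
\]
Let $G$ be the event $\{Z\le1+\eta\}$, where
$\eta=128/(\varepsilon\sqrt n)$. Using $n^{-1/2}\le\varepsilon$,
\[
E(Z;G^c)\le(\eta^{-2}+\eta^{-1})E(Z-1)^2
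=\frac2n(\eta^{-2}+\eta^{-1})\le\frac{\varepsilon^2}{32}.
\]
By the Cauchy--Schwarz inequality $E(y^Td;G^c)\le\varepsilon/4$. Hence
$E(y^Td;G)\ge\varepsilon/4$, and so $E(\|d\|^2;G)\ge\varepsilon^2/16$.

The ratio of the marginal density of $x$ to the $N_n(0,I_n)$ density is
$(1+v)^{-n/2}e^{nvZ/2}$, which is at most $\exp\{nH(v)+nv\eta/2\}$ on $G$.
Thus
\[
\varepsilon^2/16\le\{R(0)/n\}\exp\{nH(v)+nv\eta/2\}.
\]
To finish, note that $nH(v)\le nH(1/p)+6N^{3/4}$ and
$nv\eta/2\le256N^{3/4}$.
\end{proof}

\section{Many columns}

For larger $p$, Theorem \ref{th:w} confines $\lambda s(\lambda)$ to the
narrow band $[0,2m/p]$, while the gain at the origin is governed by its
initial slope $s(0)$. The problem is to find how steeply the mean of a
statistic of small variance can rise without leaving the band.

\begin{Theorem}\label{th:many}
Let $p\ge\sqrt n$ and $L=1+\log(p/\sqrt n)$. Then
\begin{equation}\label{eq:many}
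c\,\frac{nL^{3/2}}{p\sqrt{n+L}}\ \le\ 1-\rho(n,p)\ \le\
C\,\frac{nL^{3/2}}{p\sqrt{n+L}} .
\end{equation}
The lower bound is attained by an estimator that strictly dominates $X$.
\end{Theorem}

\begin{proof}
Put $\nu=n/2+1$ and $(\nu)_k=\nu(\nu+1)\cdots(\nu+k-1)$. The facts used
about the Laguerre polynomials $\mathcal L_k^{(\alpha)}$ are in
\citet[Section 5.1]{Szego}.

\emph{The upper bound.} Take a spherical estimator satisfying (\ref{eq:C}).
Write $s(\lambda)=\sum_k s_k\lambda^k$ and $q=E\phi^2(\chi^2_{n+2})$. From
(\ref{eq:risk}), (\ref{eq:chi}) and (\ref{eq:s}),
\begin{equation}\label{eq:gain}
0\le1-R(0)/n=2s_0-q\le2s_0 .
\end{equation}
Since $s_0^2\le q$, it follows that $q\le4$. By the Laguerre generating
function, the ratio of the $\chi^2_{n+2}(\lambda)$ density to the central
one is
\[
e^{-\lambda/2}\,{}_0F_1(\nu;\lambda t/4)
=\sum_{k\ge0}\frac{(-\lambda/2)^k}{(\nu)_k}\mathcal L_k^{(\nu-1)}(t/2).
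\]
Under the central distribution these polynomials are orthogonal, with second
moments $(\nu)_k/k!$. Therefore $|s_k|\le q^{1/2}2^{-k}\{k!(\nu)_k\}^{-1/2}$.
For $k\ge1$ we have $(\nu)_k/k!\ge\{(n/2+k)/k\}^k$ and $k!\ge(k/e)^k$, so
\[
|s_k|\le2\Big[\frac{e}{2\{k(n/2+k)\}^{1/2}}\Big]^k .
\]
Let $K=\lceil2L\rceil$ and $\Lambda=2e^{-2}\{K(n/2+K)\}^{1/2}$. Then
$|s_k|\Lambda^k\le2e^{-k}$ for $k\ge K$. By Theorem \ref{th:w}, the
polynomial $P(\lambda)=\sum_{k<K}s_k\lambda^{k+1}$ satisfies
\[
|P(\lambda)|\le2m/p+4\Lambda e^{-K},\qquad0\le\lambda\le\Lambda .
\]
Markov's inequality states that a polynomial of degree at most $K$ has
$\max|P'|\le(2K^2/\Lambda)\max|P|$ on $[0,\Lambda]$. Hence
\[
s_0=P'(0)\le\frac{4mK^2}{p\Lambda}+8K^2e^{-K}.
\]
The first term has the order stated in (\ref{eq:many}). The second is at
most $Ce^{-L}\le C\sqrt n/p$, which is of no larger order. Now apply
(\ref{eq:gain}) and Theorem \ref{th:red}(ii).

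\emph{The lower bound.} We choose the function $s$ first and then estimate
it unbiasedly. Let $k=\lceil L/8\rceil$, and define
\[
\ell(y)=\sum_{j=0}^{k-1}\mathcal L_j^{(0)}(y)
=\sum_{j=0}^{k-1}\binom k{j+1}\frac{(-y)^j}{j!},\qquad
f(y)=\frac{e^{-y}\ell(y)^2}{k}.
\]
By orthonormality $f$ is a probability density on $[0,\infty)$, and
$f(0)=k$. Let $F$ be its distribution function and
$S(y)=F(y)/y=\int_0^1f(uy)\,du$. For $0\le y\le1/(2k)$ we have
$\ell(y)/k\ge1-(e^{1/2}-1)/2>2/3$, so $f(y)\ge k/4$. Thus
$F(y)\ge\min(ky/4,1/8)$ for all $y\ge0$, and
\begin{equation}\label{eq:S}
S(0)=k,\qquad S(y)\ge\frac1{8(1+y)} .
\end{equation}
The target is
\begin{equation}\label{eq:target}
s(\lambda)=AS(\tau\lambda),\qquad
\tau=\frac16\Big(\frac k{n+k}\Big)^{1/2},\qquad
A=\min\Big(\frac{m\tau}p,\ \frac{e^{-7k}}{10}\Big).
\end{equation}

To estimate it, write $f$ as a mixture of exponentials. Cauchy's formula
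$y^j/j!=(2\pi i)^{-1}\oint_{|v|=1/4}e^{vy}v^{-j-1}dv$ represents
$e^{-y/2}\ell(y)$ as the integral of $e^{-\zeta y}$ against a complex
measure on the circle $|\zeta-1/2|=1/4$. Its total variation is at most
$\sum_j\binom k{j+1}4^j\le5^k/4$. On squaring,
\[
f(y)=\int e^{-\zeta y}\mu(d\zeta),
\]
where $\mu$ is carried by the disc $|\zeta-1|\le1/2$ and has total variation
at most $25^k/16$. On this disc $|\zeta|^2\le\frac32\re\zeta$. So the
numbers $z=u\tau\zeta$, $0\le u\le1$, satisfy
\begin{equation}\label{eq:z}
4|z|^2\le\re z,\qquad 4|z|^2\le\frac k{4(n+k)},\qquad \re z\ge u\tau/2 .
\end{equation}
For such $z$ let $\phi_z(T)=(1-2z)^{-\nu}\exp\{-zT/(1-2z)\}$. Its modulus is
nonincreasing in $T$, because
$\re\{z/(1-2z)\}=(\re z-2|z|^2)/|1-2z|^2\ge0$. The formula
$E\exp\{-\xi\chi^2_{n+2}(\lambda)\}
=(1+2\xi)^{-\nu}\exp\{-\xi\lambda/(1+2\xi)\}$, valid for $\re\xi\ge0$, gives
$E\phi_z\{\chi^2_{n+2}(\lambda)\}=e^{-z\lambda}$ and
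\[
E\big|\phi_z\{\chi^2_{n+2}(\lambda)\}\big|^2
=(1-4|z|^2)^{-\nu}
\exp\Big(-\lambda\,\frac{2\re z-4|z|^2}{1-4|z|^2}\Big)
\le e^{k/3}e^{-u\tau\lambda/2},
\]
where the last step uses (\ref{eq:z}). By (\ref{eq:chi}) and monotonicity,
$E_\theta\{T|\phi_z(T)|^2\}$ is at most $n+\lambda$ times this bound.

It follows that the spherical estimator with
\[
\phi(T)=A\,\re\int_0^1\!\!\int\phi_{u\tau\zeta}(T)\,\mu(d\zeta)\,du
\]
has $s$ given by (\ref{eq:target}). Minkowski's inequality shows that
\[
E_\theta\|g\|^2\le A^2\,\frac{625^ke^{k/3}}{256}\,(n+\lambda)
\Big(\int_0^1e^{-u\tau\lambda/4}du\Big)^2 .
\]
Here $625e^{1/3}<e^7$ and the integral is at most $5/(1+\tau\lambda)$. Also
$1/\tau\le6\sqrt{n+1}\le4n\le12m$, so $n+\lambda\le12m(1+\tau\lambda)$.
With (\ref{eq:S}) and (\ref{eq:target}) these bounds give
\[
E_\theta\|g\|^2\le10Ae^{7k}\,ms\le ms .
\]
Next, $\lambda s=(A/\tau)F(\tau\lambda)$ is nondecreasing and at most $m/p$.
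Hence $2\dv b\ge2ms$ and $(p-1)\|b\|^2<ms$. So (\ref{eq:C2}) holds strictly.
At the origin,
\[
n-R(0)\ge(2n-m)s(0)\ge nAk .
\]
Finally $m\tau/p\le\sqrt k\,e^{1-L}\le\sqrt k\,e^{9-8k}\le e^9e^{-7k}$.
Thus $A\ge cm\tau/p$, and $Ak$ has the required order because
$L/8\le k\le L$.
\end{proof}

When $n$ is fixed, polynomials can be replaced by entire functions, and the
two bounds then meet. Let $\mathcal U_n$ be the set of even entire functions
$U$ of exponential type at most $1$ such that
\begin{equation}\label{eq:U}
U(0)=0,\qquad 0\le U(r)\le1,\qquad rU'(r)\ge-mU(r)\{1-U(r)\}
\quad\text{for } r\ge0 .
\end{equation}
Two classical facts will be used \citep[Chapters 6 and 11]{Boas}. If an
entire function $h$ has type at most $1$ and $|h|\le1$ on the real axis,
then $|h(z)|\le e^{|\im z|}$ everywhere. Moreover, all derivatives of $h$
are bounded by $1$ on the real axis (Bernstein's inequality).

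\begin{Theorem}\label{th:fixed}
Let $\kappa_n=2\sup\{U''(0):U\in\mathcal U_n\}$. For each fixed $n\ge3$,
\[
1-\rho(n,p)\sim\kappa_n(n-2)\frac{\log p}p\qquad\text{as }p\to\infty .
\]
Further, $1/4\le\kappa_n\le1$, and $\kappa_n\to1$ as $n\to\infty$.
\end{Theorem}

\begin{proof}
In this proof constants may depend on $n$, but not on $p$.

\emph{The upper bound.} For each $p$, use (\ref{eq:gain}) to choose a
spherical $g$ satisfying (\ref{eq:C2}) with $2s(0)\ge1-\rho-1/p$. The
function $g/2$ and all its translates also satisfy (\ref{eq:C2}). So the
risk of $x-g/2$ is nowhere below $n\rho$, and
\[
n(1-\rho)\ge\dv b-\tfrac14E_\theta\|g\|^2\ge\tfrac14E_\theta\|g\|^2 .
\]
Put $\Omega=(\log p)^{1/2}$. For large $p$, Theorem \ref{th:many} now gives
$E_\theta\|g\|^2\le C\Omega^2/p$ for every $\theta$.

Let $e_1$ be the first coordinate vector. For real $z$, and hence for all
complex $z$,
\[
zs(z^2)=E_0\{e_1^Tg(x)\exp(zx_1-z^2/2)\}.
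\]
If $z=r+iy$, the modulus is at most
$e^{y^2/2}E_{re_1}\|g\|\le C\Omega p^{-1/2}e^{y^2/2}$. Set $W(z)=w(z^2)$,
with $w$ as in Theorem \ref{th:w}. The function $\{2W(z)-1\}/(z+i)$ is
analytic and bounded on the strip $0\le\im z\le\Omega$. Its modulus is at
most $1$ on the lower edge and at most $C\Omega p=C\Omega e^{\Omega^2}$ on
the upper edge. By the three lines theorem and symmetry,
$U_p(z)=W(z/\Omega)$ satisfies
\[
|2U_p(z)-1|\le\Big(1+\frac{|z|}\Omega\Big)
\exp\Big[\Big\{1+\frac{\log(C\Omega)}{\Omega^2}\Big\}|\im z|\Big],
\qquad|\im z|\le\Omega^2 .
\]
By Montel's theorem, every subsequence has a further subsequence converging
locally uniformly to an even entire function of type at most $1$. Each $U_p$
satisfies (\ref{eq:U}) by Theorem \ref{th:w}, so the limit lies in
$\mathcal U_n$. Since $U_p''(0)=ps(0)/(m\log p)$, we obtain
$\limsup p(1-\rho)/(m\log p)\le\kappa_n$.

\emph{The lower bound.} Fix $U\in\mathcal U_n$ and $0<\varepsilon<1$. Write
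$U(r)=r^2V(r^2)$ with $V$ entire, and define $B(z)=2mV(z^Tz)z$ for
$z\in\mathbb C^n$. As in Theorem \ref{th:w}, the last condition in
(\ref{eq:U}) says that $2\dv B\ge\|B\|^2$ on $\mathbb R^n$. For $z=x+iy$,
\[
|\im(z^Tz)^{1/2}|\le\|y\|,\qquad
1+\|x\|^2\le(1+|z^Tz|)(1+\|y\|^2).
\]
The first inequality gives $|V(z^Tz)|\le Ce^{\|y\|}/(1+|z^Tz|)$, and the
second then gives
\begin{equation}\label{eq:B}
\|B(x+iy)\|\le C(1+\|y\|)^3e^{\|y\|}/(1+\|x\|).
\end{equation}
Let $\omega^2=(1-\varepsilon)\log p$ and
\[
g_1(x)=(\omega/p)\,E_YB\{\omega(x+iY)\},\qquad Y\sim N_n(0,I_n).
\]
This is real by the symmetry of $Y$. With $Y$ independent of $x$, the law of
$x-\theta+iY$ is invariant under multiplication by complex numbers of
modulus one. So, by the mean value property, $g_1$ has mean
$b_1(\theta)=(\omega/p)B(\omega\theta)$, and therefore
$2\dv b_1\ge p\|b_1\|^2$.

The expectation of $(1+\omega\|Y\|)^3e^{\omega\|Y\|}$ is at most
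$e^{\omega^2/2}$ times a polynomial in $\omega$. Thus (\ref{eq:B}) yields
$\|g_1(x)\|^2\le p^{-1-\varepsilon+o(1)}\|g_0(x)\|^2$ uniformly in $x$,
where $g_0$ is the James--Stein function. Take
\[
g=(1-\varepsilon)g_1+\varepsilon g_0/p,\qquad
\gamma=E_\theta\|g_0\|^2=\dv b_0\ge\|b_0\|^2 .
\]
Then $E_\theta\|g\|^2=o(1)\gamma/p$ uniformly in $\theta$. Convexity gives
$p\|b\|^2\le(1-\varepsilon)p\|b_1\|^2+\varepsilon\gamma/p$. Hence, for large
$p$ and all $\theta$,
\[
2\dv b-p\|b\|^2\ge\varepsilon\gamma/p>E_\theta\|g\|^2 ,
\]
so (\ref{eq:C2}) holds strictly. Moreover
\[
n-R(0)\ge2(1-\varepsilon)\dv b_1(0)
=2(1-\varepsilon)^2nm\,U''(0)(\log p)/p .
\]
Since $\varepsilon$ and $U$ were arbitrary,
$\liminf p(1-\rho)/(m\log p)\ge\kappa_n$.

\emph{The constant.} Bernstein's inequality for $2U-1$ gives $\kappa_n\le1$.
The Bessel identity $(J_0^2+J_1^2)'(r)=-2J_1(r)^2/r$ shows that
$U(r)=1-J_0(r/2)^2-J_1(r/2)^2$ increases from $0$ to $1$. So it belongs to
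every $\mathcal U_n$, and $U''(0)=1/8$ gives $\kappa_n\ge1/4$. Lastly,
consider
\[
U(r)=\frac{1-\varepsilon}2
\Big[1-\cos\{(1-\varepsilon)r\}\frac{\sin\varepsilon r}{\varepsilon r}\Big].
\]
It increases on $[0,1]$. On $[1,\infty)$ it is bounded away from $0$ and
$1$, and $rU'(r)$ is bounded. Thus $U\in\mathcal U_n$ for all large $n$, and
$2U''(0)\ge(1-\varepsilon)^3$.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] By Theorem \ref{th:red}, $\rho(n,p)$ is nondecreasing in $p$.
Theorems \ref{th:few} and \ref{th:many} therefore show, along any sequence
of pairs $(n,p)$, that $\rho\to0$ if and only if $p/\sqrt n\to0$, and that
$\rho\to1$ if and only if $p/\sqrt n\to\infty$.

\item[(b)] The earlier sufficient conditions cannot produce these gains.
Once the tuning constant is absorbed into $g$, the cross-product condition
of \citet{AKS} implies
\begin{equation}\label{eq:old}
2\dv b\ge pE_\theta\|g\|^2 .
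\end{equation}
The same is true if a common smooth $g$ is used and the unbiased risk
estimate of \citet{MS} is required to be at most $nI_p$ for every $X$, as it
is under a matrix superharmonic prior. Indeed, taking equal columns in $X$
gives $2\dv g\ge p\|g\|^2$. At the origin
$\dv b=E_0(x^Tg)\le(nE_0\|g\|^2)^{1/2}$, so (\ref{eq:old}) forces
$\dv b\le2n/p$. The proportional gain is then at most $4/p$, whatever $g$ is
chosen. For $p\ge\sqrt n$ the optimal gain exceeds this by a factor of order
at least $\sqrt n$, and for fixed $n$ by a factor asymptotic to
$\kappa_n(n-2)(\log p)/4$.

\item[(c)] The extra gain is concentrated near the shrinkage target. For a
spherical rule satisfying (\ref{eq:C}), the divergence theorem and Theorem
\ref{th:w} bound the average of $n-R(\theta)$ over the ball
$\|\theta\|\le r$ by $2ns(r^2)\le4nm/(pr^2)$. The rule $x-(2/p)g_0$ attains
a fraction $1-1/p$ of this bound as $r\to\infty$. So the estimator of
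\citet{AKS} is close to optimal on average over very large balls.

\item[(d)] For a common spherical rule $b(0)=0$. The block of the risk
matrix belonging to any set of columns with zero mean is then $R(0)$ times
the identity, whatever the other columns of $\Theta$ may be. The gain is
therefore available one column at a time. It also follows that $\rho$ is
unchanged if the average eigenvalue of the risk in (\ref{eq:rho}) is
replaced by the largest.
\end{enumerate}

\section{Discussion}

The bias inequality has a second interpretation, which involves no matrix
loss. Suppose $p$ independent studies observe $x_{(j)}\sim N_n(\theta,I_n)$
with a common mean, and each publishes only $\delta(x_{(j)})$. The average
of the published estimates has risk $\{R(\theta)+(p-1)\|b\|^2\}/p$, while
the average of the raw data has the minimax risk $n/p$. So (\ref{eq:C})
holds exactly when the pooled estimate is still minimax. Theorems
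\ref{th:few}--\ref{th:fixed} say how much each study can gain from shrinkage
without harming the later meta-analysis. A related conflict between
pointwise gain and worst-case risk under averaging was found in
nonparametric problems by \citet{BDS}.

The role of $\sqrt n$ can be seen in (\ref{eq:est}). The James--Stein rule
divides by $T$, which is about $n+\lambda$, and so barely responds to
$\lambda$ until $\lambda$ is of order $n$. The new rule divides by the
unbiased estimate $T-n$ of $\lambda$. Complete shrinkage is compatible with
(\ref{eq:C}) only while $\lambda\le n/p$, and $T-n$ has a standard deviation
of order $\sqrt n$ in that range. The end of the range can be recognized
from the data precisely when $p$ is small compared with $\sqrt n$.

If the rows of $X$ have a known nonsingular covariance matrix $\Sigma$, all
the results apply to estimators that are columnwise for $X\Sigma^{-1/2}$,
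since domination under (\ref{eq:loss}) is preserved by this change of
coordinates. Some other questions are not settled here.
\begin{enumerate}
\item[(a)] The constants in Theorem \ref{th:many} are far apart, and its
estimator is designed for the proof rather than for practical use. In
particular, the limiting value of $\rho$ when $p/\sqrt n$ tends to a
positive constant has not been found.
\item[(b)] For a given $n$, the extremal problem defining $\kappa_n$ has not
been solved in closed form.
\item[(c)] The calculation in Theorem \ref{th:red}(i) needs only
independence of the columns, but centring $T$ at $n$ relies on a known
variance. When the variance is estimated, the critical number of columns can
be expected to depend on the available degrees of freedom.
\end{enumerate}

\end{document}
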